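\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,natbib,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Prob}[1]{\mathbb{P}\left({#1}\right)}
\newcommand{\Expect}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\Expects}[2]{\mathbb{E}_{{#1}}\left[{#2}\right]}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Vrel}{V_{\mathrm{rel}}}
\newcommand{\ess}{\mathfrak{s}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\md}{\mathsf{d}}
\newcommand{\ind}[1]{\mathbb{I}\left({#1}\right)}

\title{Sharp limits for the Frankenfilter:\\ the number of successes and the measure of success}
\author{Claude}
\date{Autonomous unpublished manuscript}

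\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
The Frankenfilter of Sherlock, Golightly and Lee estimates a likelihood without bias by simulating each inter-observation interval until enough `success' has accumulated or a cap is reached. We determine how far its target and its measure of success can be improved. For $T$ exact observations and success/failure simulations, we find the exact trade-off, over all adaptive unbiased algorithms, between worst-case relative variance and worst-case expected number of successes. For $T\ge2$, the uncapped filter lies on this frontier if and only if it targets at least $T+3$ successes per interval. The target $T+3$ minimises the product of successes and relative second moment. If simulations are counted instead, and the transition probabilities are equal and tend to zero, no unbiased algorithm with the guarantee of such a filter saves more than half a success per interval. For a single interval with weights in $[0,1]$, we give a stopping rule that keeps the filter's variance guarantee and never stops later. Uncapped, it is within three successes of optimal, for every weight distribution at once, among the rules with that guarantee to which the filter's exchangeability argument applies. For large targets it saves a factor of up to four, and no success function can save more.
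\end{abstract}

\section{Introduction}

Let $X_0,X_1,\dots,X_T$ be a Markov chain that can be simulated but whose transition probabilities are unavailable. If $X_0$ is known and the chain is observed exactly, the likelihood is
\[
P=\prod_{t=1}^Tp_t,\qquad p_t=\Prob{X_t=x_t\mid X_{t-1}=x_{t-1}}.
\]
A simulation started from $x_{t-1}$ is a \emph{success} if it lands on $x_t$. The alive particle filter \citep{LO2004,AK2011,Alive2015} simulates interval $t$ until it has $\ess$ successes. If this takes $M_t$ attempts, then $\prod_t(\ess-1)/(M_t-1)$ is unbiased for $P$, and so can drive pseudo-marginal Metropolis--Hastings (PMMH).

The Frankenfilter of \citet{SGL2026}, henceforth SGL, remains unbiased when each $M_t$ is confined between limits $m_-$ and $m_+$. It also accepts general weights, with each simulation $x$ contributing an amount of success $s(x)\ge0$. SGL make two recommendations. The first is to take $\ess\approx T$. Without a cap, and with exact observations, this controls the relative variance whatever the $p_t$ may be. The second, for an observation density $f$, is to take $s(x)=f(y|x)/\sup_{x'}f(y|x')$.

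The first recommendation tunes one family of algorithms. Another algorithm might interleave the intervals, stop at other times, abandon unpromising runs or combine the outcomes differently, and so obtain the same guarantee more cheaply. The second is heuristic, and SGL leave open whether a better success function exists. This article addresses both questions.

\textbf{Notation}. The model parameter is fixed and omitted. For an unbiased estimator $\Phat$ of $P$ we write $\Vrel=\mathbb{E}[\Phat^2]/P^2-1$. A \emph{guarantee} is a bound on $\Vrel$ that holds throughout a stated class of models. \emph{Uncapped} means that $m_-=0$ and $m_+=\infty$.

\subsection{Inverse sampling and existing lower bounds}

With $T=1$, the alive filter is the inverse sampling scheme of \citet{Haldane1945}. \citet{MH2010} and \citet{Mendo2012} find estimators with optimal relative-error guarantees, but keep that sampling scheme fixed. \citet{DeGroot1959} compares sampling schemes at a specified value of the probability. \citet{DKLR2000} and \citet{Huber2017} bound the cost of any algorithm that achieves a given relative error with a given confidence; those bounds are sharp up to constant factors.

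For products, the sequential information inequality of \citet{Wolfowitz1947} shows that an algorithm using $b$ successes per interval on average has worst-case $\Vrel\ge T/b$. This is linear in $T/b$, whereas the alive filter has $\Vrel\approx e^{T/b}-1$, so the two differ in the regime used for PMMH. Costs of order $T^2$ are also known to be necessary for particular estimators: see \citet[Proposition 5]{LTZ2017} for a fixed sample size, and \citet[Proposition 3.1]{LCV2026} for an asymptotic result on waste-free sequential Monte Carlo. We know of no earlier determination of the exact frontier over all sampling schemes.

For general weights, SGL's estimator discards the simulation that crosses the threshold, following \citet{Pathak1976}. The effective sample size \citep{KLW1994} is a familiar alternative to the total weight. It has been used to choose the number of particles \citep{SS2006} and to establish stability \citep{WLH2016}. However, it can decrease when a weight is added, and this breaks Pathak's argument.

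\subsection{Contribution and outline}

Section \ref{sec.number} concerns exact observations and binary weights. Theorem \ref{thm.frontier} gives the minimax relative variance for every $T$ and every budget of successes, and identifies $T+3$ as the best target. The prior in its proof comes from the classical invariance approach to minimax estimation \citep{Kiefer1957}. Theorem \ref{thm.sims} counts simulations rather than successes, and covers algorithms with a cap.

Section \ref{sec.measure} concerns bounded weights. We replace the total success by the part of the effective sample size that no further weights can destroy. Theorem \ref{thm.rule} shows that SGL's one-step guarantee survives. Theorem \ref{thm.monotone} gives a matching lower bound, for each weight distribution, over a class of rules that includes every success function. We also show how much can be gained by leaving that class. Section \ref{sec.examples} evaluates the bounds, and Section \ref{sec.discussion} discusses their scope.

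\section{The number of successes}
\label{sec.number}

In this section, a simulation of interval $t$ returns an independent $\mathsf{Bernoulli}(p_t)$ variable. An \emph{algorithm} chooses which interval to simulate next, and when to stop, using all previous outcomes and any auxiliary randomness. It must stop almost surely, and it returns a real number $\Phat$, which may be negative. Let $M_t$ and $K_t$ be its numbers of simulations and successes in interval $t$. By Wald's identity, $\Expect{K_t}=p_t\Expect{M_t}$.

When $x_0,\dots,x_{T-1}$ are distinct, lower bounds in this model also apply to black-box methods that see the simulated states. Indeed, the chain might move from $x_{t-1}$ to $x_t$ with probability $p_t$ and otherwise to a single cemetery state.

\subsection{The exact frontier}

For an algorithm that is unbiased for every $p_{1:T}\in(0,1)^T$, define
\[
B=\sup_{p_{1:T}}\frac1T\sum_{t=1}^T\Expect{K_t},\qquad Q=\sup_{p_{1:T}}\,(1+\Vrel).
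\]
Put $r(k)=(k-2)/(k-1)$ for $k>2$ and $r(k)=0$ for $k\le2$, and let $g(k)=r(k)^T$. Proposition 2 of SGL shows that, for an integer $\ess\ge3$, the relative second moment of $(\ess-1)/(M_t-1)$ is at most $1/r(\ess)$ and tends to this value as $p_t\downarrow0$; for $\ess=2$ it is unbounded. The alive filter therefore has $B=\ess$ and $Q=1/g(\ess)$.

Let $\varphi:[0,\infty)\to[0,1)$ be the piecewise linear function through the points
\[
(0,0),\quad (T+3,\,g(T+3)),\quad (T+4,\,g(T+4)),\quad (T+5,\,g(T+5)),\ \dots.
\]
The following elementary facts are proved in Appendix \ref{app.envelope}.

\begin{lemma}
\label{lem.envelope}
Over the positive integers, $g(k)/k$ is maximised at $k=T+3$, uniquely if $T\ge2$. The function $\varphi$ is increasing and concave, and for all non-negative integers $k_1,\dots,k_T$,
\[
\prod_{t=1}^Tr(k_t)\le\varphi\Big(\frac1T\sum_{t=1}^Tk_t\Big).
\]
\end{lemma}

\begin{theorem}
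\label{thm.frontier}
For every $T\ge1$ and $b>0$, the minimum of $Q$ over all unbiased algorithms with $B\le b$ is exactly $1/\varphi(b)$. In particular:
\begin{itemize}
\item[(a)] for $T\ge2$, the alive filter with target $\ess$ attains the minimum for $b=\ess$ if and only if $\ess\ge T+3$;
\item[(b)] every unbiased algorithm satisfies
\[
BQ\ \ge\ (T+3)\left(1+\frac1{T+1}\right)^T,
\]
with equality for the alive filter with $\ess=T+3$.
\end{itemize}
\end{theorem}

\textbf{Proof}: We first attain the bound. By the definition of $\varphi$, there is a random variable $J$, supported on two neighbouring points of $\{0,T+3,T+4,\dots\}$, with $\Expect{J}=b$ and $\Expect{g(J)}=\varphi(b)$. Draw $J$. If $J=0$, return $0$; otherwise, run the alive filter with target $J$ and multiply its output by $g(J)/\varphi(b)$. This is unbiased, has $B=b$, and has $Q\le\Expect{g(J)}/\varphi(b)^2=1/\varphi(b)$.

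For the converse, take an unbiased algorithm with $B\le b$ and $Q<\infty$. Give the $p_t$ independent $\mathsf{Beta}(\alpha,1)$ priors, with $0<\alpha<1$. Let $D$ be the record of the run, including its auxiliary randomness. Whatever the sampling and stopping rules, the likelihood of $D$ is proportional to $\prod_tp_t^{K_t}(1-p_t)^{M_t-K_t}$. So, given $D$, the $p_t$ are independent $\mathsf{Beta}(K_t+\alpha,M_t-K_t+1)$ variables.

If some $K_t\le1$ then $\Expect{P^{-2}|D}=\infty$. Since $\mathbb{E}[\Phat^2/P^2]\le Q$, we must have $\Phat=0$ almost surely on that event. When $K_t\ge2$,
\[
\rho_t:=\frac{\Expect{p_t^{-1}|D}^2}{\Expect{p_t^{-2}|D}}
=\frac{K_t+\alpha-2}{K_t+\alpha-1}\cdot\frac{M_t+\alpha}{M_t+\alpha-1}\le1.
\]
Set $\rho_t=0$ when $K_t\le1$. Unbiasedness and the Cauchy--Schwarz inequality give
\[
1=\Expect{\Phat\,\Expect{P^{-1}|D}}^2
\le\Expect{\Phat^2\,\Expect{P^{-2}|D}}\Expect{\prod_t\rho_t}
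\le Q\,\Expect{\prod_t\rho_t}.
\]
For any integer $n\ge1$,
\[
\rho_t\le r(K_t)+\alpha+\frac1n+\ind{K_t\ge2,\ M_t\le n}.
\]
The last event requires a success among the first $n$ simulations of interval $t$, so its probability is at most $n\Expect{p_t}\le n\alpha$. For numbers in $[0,1]$, we have $\prod_t\rho_t\le\prod_tr(K_t)+\sum_t\{\rho_t-r(K_t)\}_+$. Hence Lemma \ref{lem.envelope} and Jensen's inequality give
\[
\frac1Q\le\varphi(b)+T\left(\alpha+\frac1n+n\alpha\right).
\]
Let $\alpha\downarrow0$ and then $n\to\infty$.

By Lemma \ref{lem.envelope}, $g(\ess)<\varphi(\ess)$ when $\ess<T+3$ and $T\ge2$, which gives (a). Part (b) follows from $\varphi(b)/b\le g(T+3)/(T+3)$. $\square$

\medskip
The product $BQ$ is a natural measure of inefficiency. Independent noise in the weights divides the effective sample size of an importance sampler by the second moment of the noise \citep{TSPK2013}, and the same moment is the basis of the PMMH tuning advice in \citet{Sherlock2024}. The information inequality yields only $BQ\ge T$, whereas the true minimum is asymptotic to $eT$.

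\subsection{Counting simulations, and allowing a cap}

Theorem \ref{thm.frontier} in effect charges $p_t$ for a simulation of interval $t$. It also demands a guarantee for arbitrarily small $p_t$, which no capped algorithm can give. The next result charges equally for all simulations and needs the guarantee only on an interval. It holds even if the algorithm is told that all of the $p_t$ are equal.

\begin{theorem}
\label{thm.sims}
Let $p_1=\dots=p_T=p$. Suppose that, for every $p$ in a set $\mathcal{I}$, an algorithm is unbiased, has $1+\Vrel\le Q$ and uses at most $bT/p$ simulations on average.
\begin{itemize}
\item[(a)] If $\mathcal{I}=(0,p_0)$ for some $p_0>0$, and $Q\le1/g(\ess)$ for some $\ess\ge T+3$, then $b\ge\ess-\frac12$.
\item[(b)] If $\mathcal{I}=[p_-,p_+]$, where $0<p_-<p_+<1$ and $\tau:=T(1-p_+)>1$, then
\[
bQ\ \ge\ eT(1-p_+)^2\left\{1-\frac Q\tau-\frac{3\log\tau}{\tau\log(p_+/p_-)}\right\}.
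\]
\end{itemize}
\end{theorem}

Theorem \ref{thm.sims} is proved in Appendix \ref{app.sims}.

The alive filter has $b=\ess$, so in (a) a competitor can save at most a fraction $1/(2\ess)$ of the simulations. For (b), consider the Frankenfilter with $\ess=T+3$, $m_-=0$ and $m_+\ge\kappa\ess/p_-$. It has $b\le T+3$, so $\Prob{M_t=m_+}\le1/\kappa$ by Markov's inequality, and \eqref{eq.var} below gives $Q\le\exp(1+\kappa^{-2})$. Now let $T\to\infty$ and $p_+\to0$, with $p_+=2p_-$. With SGL's suggestion of $\kappa=10$, the filter's value of $bQ$ is asymptotically within a factor $e^{0.01}$ of the best achievable with bounded $Q$, even by a competitor that knows $p$ to within a factor of two.

\section{The measure of success}
\label{sec.measure}

We now consider one interval with general weights. The simulations $X^1,X^2,\dots$ are independent draws from an unknown law $\mu$ on a space $\cX$. Their weights are $W^j=w(X^j)$, where the known function $w$ has $\inf w=0$ and $\sup w=1$; for example, $w(x)=f(y|x)/\sup_{x'}f(y|x')$. We wish to estimate $p=\Expects{\mu}{W}>0$, and we write $q=\Expects{\mu}{W^2}$.

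SGL take $s=w$. For the uncapped filter with $\ess>2$, their Proposition 3 gives the guarantee $\Vrel\le1/(\ess-2)$ for every $\mu$. By Wald's identity, the expected cost lies between $\ess/p$ and $(\ess+1)/p$. We seek the least cost, for each $\mu$, that is compatible with this guarantee.

\subsection{Monotone rules}

Call a stopping rule \emph{monotone} if it has the form $M=\min\{m:X^{1:m}\in\cS\}$, where $\cS$ is a measurable collection of finite lists that is closed under reordering and under appending further entries. Every Frankenfilter rule is monotone, whatever the choices of $s\ge0$, $\ess$, $m_-$ and $m_+$. The next lemma shows that the monotone rules are precisely those with the symmetry that justifies discarding the last simulation.

\begin{lemma}
\label{lem.monotone}
Let $M$ be a non-randomised stopping time that is almost surely finite whenever $p>0$. Then $M$ is monotone if and only if, for every $m$, the event $\{M=m\}$ is invariant under permutations of $X^{1:m-1}$.
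\end{lemma}

\textbf{Proof}: For a monotone rule, $\{M=m\}=\{X^{1:m-1}\notin\cS,\ X^{1:m}\in\cS\}$, which is invariant. Conversely, call a list of length $k$ \emph{live} if $M>k$ on it. A live list extends to a sequence on which $M=m$ for some finite $m>k$: to see this, take a law with atoms at its entries and at a point of positive weight. By invariance, any arrangement of any of those $k$ entries can be moved to the front without changing $M$, and so is live. We may therefore take $\cS$ to be the lists that are not live. $\square$

\subsection{A rule that is nearly best for every distribution}

For $1\le a\le2$, let $s_a(w)=1-(1-aw)^2$, which maps $[0,1]$ into $[0,1]$. Given weights $w^{1:m}$, write $S_1=\sum_jw^j$ and $S_2=\sum_j(w^j)^2$. Define the \emph{secured sample size}
\begin{equation}
\label{eq.secured}
\cE(w^{1:m}):=\max_{1\le a\le2}\sum_{j=1}^ms_a(w^j)
=\begin{cases}S_1^2/S_2&\text{if }S_1\le2S_2,\\ 4(S_1-S_2)&\text{if }S_1>2S_2,\end{cases}
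\end{equation}
with $\cE=0$ if $S_1=0$. The sum equals $2aS_1-a^2S_2$, whose unconstrained maximum is the effective sample size $S_1^2/S_2$, attained at $a=S_1/S_2\ge1$. Also $s_1(w)\ge w$ and $s_a(w)\le4w$. We thus have two properties.

\textbf{E1}: $\cE$ is symmetric, and appending a weight increases it by an amount in $[0,1]$.

\textbf{E2}: $S_1\le\cE\le\min(4S_1,\,S_1^2/S_2)$.

Differentiation shows that $\cE=\min_{z\ge0}(S_1+z)^2/(S_2+z)$, with the minimum at $z=(S_1-2S_2)_+$. So $\cE$ is the level below which the effective sample size cannot be pushed by further weights, the worst of which have size one. The population version is
\begin{equation}
\label{eq.eta}
\eta(\mu):=\max_{1\le a\le2}(2ap-a^2q)=\min_{z\ge0}\frac{(p+z)^2}{q+z}\ \in\ [p,\min(4p,1)].
\end{equation}
Algorithm \ref{alg.secured} is the one-step Frankenfilter with $\cE$ in place of the total success. It needs only one extra running sum. For binary weights $\cE=S_1$, and the two algorithms coincide.

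\begin{algorithm}
\caption{One-step filter using the secured sample size}\label{alg.secured}
\begin{algorithmic}[1]
\Procedure{Secured}{$\ess,m_+$}\Comment{$\ess>2$, $2\le m_+\le\infty$}
\State $m\gets0$.
\While{$m<m_+$ \textbf{and} $\cE(w^{1:m})<\ess$}
\State $m\gets m+1$; draw $x^m\sim\mu$ and set $w^m=w(x^m)$.
\EndWhile
\State $n\gets m-1$ if $\cE(w^{1:m})\ge\ess$; otherwise $n\gets m$.
\State \Return $\frac1n\sum_{j=1}^nw^j$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm.rule}
For every $\mu$ with $p>0$, Algorithm \ref{alg.secured} is unbiased, and
\begin{equation}
\label{eq.var}
\Vrel\le\frac1{\ess-2}+\frac{\Prob{M=m_+}}{m_+p},
\end{equation}
where $M$ is its number of simulations and the last term is absent if $m_+=\infty$. Moreover, $\Expect{M}\le(\ess+1)/\eta(\mu)$. On every sequence of simulations, it stops no later than the Frankenfilter with $s=w$ and the same $\ess$ and $m_+$.
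\end{theorem}

\textbf{Proof}: The last claim follows from E2. Let $a$ attain the maximum in \eqref{eq.eta}. By E1, $\sum_{j\le M}s_a(W^j)\le\ess+1$, and Wald's identity bounds $\Expect{M}$.

Let $N$ be the number of retained weights, let $S_1$ and $S_2$ refer to these weights, and let $A$ be the event that the target is reached. By E1 and $\ess>2$, we have $N\ge2$. Also by E1, $\{N=n\}$ is invariant under permutations of $X^{1:n}$. Summing over $n$,
\[
\Expect{\frac{S_1}N}=\Expect{W^1}=p,\qquad
\Expect{U}=\Expect{W^1}\Expect{W^2}=p^2,\quad\text{where } U:=\frac{S_1^2-S_2}{N(N-1)}\ge0;
\]
here $W^1$ and $W^2$ are the first two weights.

On $A$, E1 and E2 give $S_1^2/S_2\ge\ess-1$, and so $\Phat^2\le U(\ess-1)/(\ess-2)$. Off $A$, we have $\Phat^2\le U+S_2/m_+^2$. The event $\{M=m_+\}$ contains $A^c$ and is independent of $W^{m_+}$, so by symmetry
\[
\Expect{S_2\,\ind{A^c}}=m_+\Expect{(W^{m_+})^2\,\ind{A^c}}\le m_+q\,\Prob{M=m_+}.
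\]
Since $q\le p$, \eqref{eq.var} follows. $\square$

\medskip
The matching lower bound allows any estimator, not just an average of the weights. It requires the guarantee only for means above some $p_-$, so it covers capped rules too.

\begin{theorem}
\label{thm.monotone}
Let $p_-\ge0$, let $M$ be a monotone rule and let $\Phat$ be any estimator based on $X^{1:M}$. Suppose that, for every law with mean weight above $p_-$, the rule stops almost surely and $\Phat$ is unbiased with $\Vrel\le v$. Then every such law $\mu$ satisfies
\[
\Expects{\mu}{M}\ \ge\ \frac1v\left\{\frac1{\eta(\mu)}-\frac{p_-}p\right\}.
\]
\end{theorem}

Theorem \ref{thm.monotone} is proved in Appendix \ref{app.monotone}. The idea is that mixing weights of $0$ and $1$ into the sample can make estimation harder, but cannot make a monotone rule wait for more draws from $\mu$. The rule must therefore already be prepared for the worst such mixture.

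Take $p_-=0$ and $v=1/(\ess-2)$. For every $\mu$, the least expected cost of a monotone rule with SGL's guarantee then lies between
\[
\frac{\ess-2}{\eta(\mu)}\qquad\text{and}\qquad\frac{\ess+1}{\eta(\mu)},
\]
and the uncapped Algorithm \ref{alg.secured} meets the upper figure for all $\mu$ simultaneously. Up to a factor $1+O(1/\ess)$, the possible saving over $s=w$ is thus $\eta(\mu)/p$. This equals $1$ for binary weights, is always below $4$, and tends to $4$ as $q/p\to0$.

\subsection{Additive success functions}

The proof of \eqref{eq.var} uses only E1 and the bound $\cE\le S_1^2/S_2$. It therefore applies to the ordinary Frankenfilter, with $m_-=0$, for any one of the success functions $s_a$ with $1\le a<2$. In particular, $s_1(w)=2w-w^2$ has the same guarantee as $s=w$ and never stops later. Up to three successes, the parabolas are the only success functions that need be considered.

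\begin{corollary}
\label{cor.additive}
Let $\ess>4$. Suppose that an uncapped Frankenfilter, with success function $s:\cX\to[0,\infty)$ and target $\ess'$, stops almost surely and is unbiased with $\Vrel\le1/(\ess-2)$ whenever $p>0$. Then there is an $a\in[1,2]$ such that
\[
\frac{s(x)}{\ess'}\le\frac{s_a(w(x))}{\ess-3}\qquad\text{for all }x\in\cX.
\]
Hence the filter never stops before the one with success function $s_a$ and target $\ess-3$.
\end{corollary}

Corollary \ref{cor.additive} is proved in Appendix \ref{app.monotone}.

\subsection{Partial or noisy observations}

The new rule can be used in a full particle filter. At time $t$, each simulation picks an ancestor among the particles retained at time $t-1$, with probability proportional to weight, or from the initial law if $t=1$. It is propagated by the transition kernel and receives the weight $f(y_t|x_t)$. We assume that each $f(y_t|\cdot)$ is bounded and rescale it to have supremum one, which multiplies the likelihood by a known constant. Algorithm \ref{alg.secured} decides when to stop and which particles to retain, and returns $\Phat_t$. The output is $\prod_t\Phat_t$, and the filter ends early if a factor is zero.

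Let $\beta_t(x)$ be the likelihood of $y_{t+1:T}$ given $X_t=x$, with $\beta_T=1$. Let $c_t=\sup\beta_t/\inf\beta_t$, where both extremes are over the states with $f(y_t|x)>0$.

\begin{proposition}
\label{prop.filter}
Suppose that the likelihood is positive. For any finite $m_+\ge2$, this filter is unbiased. If $m_+=\infty$ and $\max_tc_t<\ess-1$, it stops almost surely, is unbiased, and satisfies
\[
1+\Vrel\le\prod_{t=1}^T\left(1-\frac{c_t}{\ess-1}\right)^{-1}.
\]
\end{proposition}

Proposition \ref{prop.filter} is proved in Appendix \ref{app.props}. When every $c_t=1$, the bound is $1/g(\ess)$, as for exact observations.

\subsection{Beyond monotone rules}

Monotonicity cannot be dropped from Theorem \ref{thm.monotone}. The next result adapts the three-stage scheme and the lower bound of \citet{DKLR2000} to unbiased estimation, using the gamma variable of \citet{Huber2017}. It is also proved in Appendix \ref{app.props}.

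\begin{proposition}
\label{prop.beyond}
Let $\cX=[0,1]$, $w(x)=x$ and $0<v\le1/144$. There is a non-negative unbiased estimator with $\Vrel\le v$ whenever $p>0$, whose expected number of simulations is at most
\[
\frac{6(q-p^2)}{vp^2}+\frac{11}{p\sqrt v}.
\]
Any unbiased algorithm with this guarantee uses at least $1/(28p\sqrt v)$ simulations on average, for every $\mu$ with $0<p\le1/2$.
\end{proposition}

Set $v=1/(\ess-2)$ and suppose that $p\le1/2$. On a single interval, the greatest saving over SGL's rule by any unbiased method with the same guarantee is then of order $\sqrt{\ess}$. This order is achieved when the weights are nearly constant.

\section{Examples}
\label{sec.examples}

The figures here come from the formulae above; no simulation is involved.

\subsection{Exact observations}

SGL's protein dimerisation study uses $T=10$, $30$ and $50$. For these values, Table \ref{tab.target} compares the alive filter at $\ess=T$ with the minimum in Theorem \ref{thm.frontier}(b).

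\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lrrr@{}}
\toprule
$T$&10&30&50\\
\midrule
$BQ$ for the alive filter with $\ess=T$&32.47&85.96&140.19\\
Minimum of $BQ$ over all unbiased algorithms&31.03&85.54&139.94\\
\bottomrule
\end{tabular}
\caption{Successes per interval multiplied by worst-case relative second moment.}\label{tab.target}
\end{table}

\subsection{Gaussian observation noise}

Let $w(x)=\exp(-\|x-y\|^2/2)$ on $\mathbb{R}^d$ and $\mu=\mathsf{N}(y,\omega^2I_d)$. Then $p=(1+\omega^2)^{-d/2}$ and $q=(1+2\omega^2)^{-d/2}$. Precise observations correspond to $\omega\to\infty$, where $q/p\to2^{-d/2}$. Table \ref{tab.gauss} gives the resulting savings.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lrrrrr@{}}
\toprule
$d$&1&2&4&6&$\infty$\\
\midrule
Success function $2w-w^2$&1.29&1.50&1.75&1.88&2\\
Algorithm \ref{alg.secured}, and the limit for monotone rules&1.41&2.00&3.00&3.50&4\\
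\bottomrule
\end{tabular}
\caption{Expected cost of $s=w$ divided by that of the stated rule, with both uncapped and with the same guarantee, as $\omega,\ess\to\infty$.}\label{tab.gauss}
\end{table}

\section{Discussion}
\label{sec.discussion}

SGL's two recommendations fare differently. For binary weights, targeting about $T$ successes is essentially unimprovable in the worst case, and $T+3$ is exactly optimal for the criterion $BQ$ among all unbiased algorithms. For general bounded weights, the total weight is too cautious a measure of success. The secured sample size removes the slack, up to three successes, as far as any monotone rule can.

The bounds in Section \ref{sec.number} are worst-case bounds for black-box simulation. They do not exclude gains from bridges or other knowledge of the model. Nor do they exclude saving simulations when the $p_t$ are very unequal, as in the allocation in Appendix F.1 of SGL. They concern the second moment of the estimator, and we make no claim that $T+3$ minimises the asymptotic variance per unit cost of a particular PMMH chain.

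The savings in Section \ref{sec.measure} compare rules with the same guarantee. On a given model, SGL's rule spends its additional simulations on a realised variance below the guaranteed level. Finally, our optimality statement for general weights concerns one interval. Proposition \ref{prop.filter} validates the rule in a full filter, but we have no matching lower bound when the $c_t$ exceed one.

\appendix

\section{Proof of Lemma \ref{lem.envelope}}
\label{app.envelope}

For an integer $k\ge3$,
\begin{equation}
\label{eq.ratio}
\frac{r(k+1)}{r(k)}=1+\frac1{k(k-2)}=\left\{1-\frac1{(k-1)^2}\right\}^{-1}.
\end{equation}
If $3\le k\le T+2$, Bernoulli's inequality gives
\[
\frac{g(k+1)}{g(k)}\ge1+\frac T{k(k-2)}\ge\frac{k+1}k,
\]
and the first inequality is strict when $T\ge2$. If $k\ge T+3$, it gives
\[
\frac{g(k)}{g(k+1)}\ge1-\frac{k-3}{(k-1)^2}>\frac k{k+1},
\]
because $(k-3)(k+1)<(k-1)^2$. This proves the first claim, and shows that $g\le\varphi$ at the integers.

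For real $\tau>0$ and $x>2$,
\begin{equation}
\label{eq.second}
\frac{\md^2}{\md x^2}\,r(x)^\tau=\frac{\tau\,r(x)^{\tau-2}}{(x-1)^4}\,(\tau+3-2x).
\end{equation}
So $g$ is increasing and concave on $[T+3,\infty)$. By the first claim, the slope of $\varphi$ also falls at $T+3$. Hence $\varphi$ is increasing and concave.

For the last claim we may assume that every $k_t\ge3$. Write $\sum_tk_t=T(k+u)$, with $k$ an integer and $0\le u<1$. The ratio \eqref{eq.ratio} decreases in $k$, so for a given sum the product is largest when the $k_t$ differ by at most one. Therefore
\[
\prod_tr(k_t)\le g(k)^{1-u}g(k+1)^u\le(1-u)\varphi(k)+u\varphi(k+1)\le\varphi(k+u).\quad\square
\]

\section{Proof of Theorem \ref{thm.sims}}
\label{app.sims}

We compare nearby parameter values, as in \citet{CR1951}, but let their spacing depend on the number of successes in the run. Averaging over a scale-invariant measure makes this possible.

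Suppose that the hypotheses hold on $[p_-,p_+]\subset(0,1)$, and put $\tau=T(1-p_+)$. Write $p(\lambda)=1-e^{-\lambda}$ and $p_\pm=p(\lambda_\pm)$. Since $\lambda/p(\lambda)$ is increasing,
\[
L:=\log(\lambda_+/\lambda_-)\ge\log(p_+/p_-).
\]
Let a run have $K$ successes and $F$ failures in total. Its record has density $\ell(\lambda)=p(\lambda)^Ke^{-F\lambda}$ with respect to a measure $\nu$ that does not depend on $\lambda$. Put $Z(\lambda)=\Phat/p(\lambda)^T$. For $\lambda\in[\lambda_-,\lambda_+]$, the hypotheses and Wald's identity give
\begin{equation}
\label{eq.hyp}
\int\ell\,\md\nu=\int Z\ell\,\md\nu=1,\qquad\int Z^2\ell\,\md\nu\le Q,\qquad\int K\ell\,\md\nu\le bT.
\end{equation}

\textbf{A three-point inequality}. Let $0<\delta<1$, $\lambda\le\lambda_+$, $\lambda'=(1-\delta)\lambda$ and $\lambda''=(1+\delta)\lambda$. The function $p(\lambda)/\lambda=\int_0^1e^{-\lambda u}\md u$ is log-convex, so
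\[
\ell(\lambda)^2\le(1-\delta^2)^{-K}\ell(\lambda')\ell(\lambda'').
\]
Also $\md\log p/\md\log\lambda=\lambda(1-p)/p\ge1-p_+$ on $(0,\lambda_+]$, so $\{p(\lambda')/p(\lambda)\}^T\le(1-\delta)^\tau$. Together these give
\begin{equation}
\label{eq.three}
\{Z(\lambda)\ell(\lambda)\}^2\le Z(\lambda')^2\ell(\lambda')\times(1-\delta)^{2\tau}(1-\delta^2)^{-K}\ell(\lambda'').
\end{equation}

\textbf{Choice of spacing}. Fix $\delta_0\in(0,1)$ and set $k_0=\tau(1+1/\delta_0)>2\tau$. Let $\delta(k)=\delta_0$ for $0\le k\le k_0$ and $\delta(k)=\tau/(k-\tau)$ for $k\ge k_0$, so that $\delta(k)\le\delta_0$ always. Define
\[
R(k)=\{1-\delta(k)\}^{2\tau}\{1-\delta(k)^2\}^{-k}.
\]
For $k=\tau u\ge k_0$,
\begin{align*}
-\frac1\tau\log R(k)&=u\log u-2(u-1)\log(u-1)+(u-2)\log(u-2)\\
&=\int_{u-1}^u\log\frac x{x-1}\,\md x\ \ge\ \log\frac{u-1/2}{u-3/2},
\end{align*}
because the integrand is convex. That is, $R(k)\le r(k/\tau+1/2)^\tau$.

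Call an affine function $\Psi$ \emph{suitable} if it is non-negative and increasing on $[0,\infty)$, and $\Psi(k)\ge r(k/\tau+1/2)^\tau$ for $k>2\tau$. Then
\begin{equation}
\label{eq.major}
R(k)\le\Psi(k)+(1-\delta_0)^{2\tau}\qquad\text{for all }k\ge0.
\end{equation}
We have just shown this for $k\ge k_0$. It holds at $k=0$, and so throughout $[0,k_0]$, where $R$ is convex.

\textbf{Averaging}. Let $h=\log\{(1+\delta_0)/(1-\delta_0)\}$ and suppose that $h<L$. Integrate $Z\ell$ against $\md\nu\,\md\lambda/\lambda$ over $\lambda_-/(1-\delta_0)\le\lambda\le\lambda_+/(1+\delta_0)$. By \eqref{eq.hyp}, the result is $L-h$. Now apply \eqref{eq.three} with $\delta=\delta(K)$, followed by the Cauchy--Schwarz inequality. For each fixed record, the maps $\lambda\mapsto\lambda'$ and $\lambda\mapsto\lambda''$ preserve $\md\lambda/\lambda$ and send the range of integration into $[\lambda_-,\lambda_+]$. Both resulting integrands are non-negative, so we may extend both integrals to that whole interval. From \eqref{eq.hyp} and \eqref{eq.major},
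\begin{equation}
\label{eq.master}
\left(1-\frac hL\right)^2\le Q\left\{\Psi(bT)+(1-\delta_0)^{2\tau}\right\}.
\end{equation}

\textbf{Part (a)}. Take the tangent to $x\mapsto r(x)^\tau$ at $x=\ess$, evaluated at $x=k/\tau+1/2$:
\[
\Psi(k)=r(\ess)^\tau\left\{1+\frac{k-\tau(\ess-1/2)}{(\ess-1)(\ess-2)}\right\}.
\]
Since $\tau\le\ess-3$, we have $\tau(\ess-1/2)\le(\ess-1)(\ess-2)$, so $\Psi(0)\ge0$. By \eqref{eq.second}, $r^\tau$ is concave for $x\ge x_*:=\max\{2,(\tau+3)/2\}$. That range contains $\ess$, so the tangent lies above $r^\tau$ there. On $[2,x_*]$ the function $r^\tau$ is convex and lies below the tangent at both ends, because $r(2)=0$. Thus $\Psi$ is suitable.

In \eqref{eq.master}, let $p_-\downarrow0$, then $\delta_0\uparrow1$, and then $p_+\downarrow0$. We obtain
\[
1\le Qg(\ess)\left\{1+\frac{T(b-\ess+1/2)}{(\ess-1)(\ess-2)}\right\}.
\]
As $Qg(\ess)\le1$, it follows that $b\ge\ess-1/2$.

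\textbf{Part (b)}. For $k>2\tau$, we have $r(k/\tau+1/2)^\tau\le\exp(-\tau^2/k)\le k/(e\tau^2)$. So $\Psi(k)=k/(e\tau^2)$ is suitable. Take $\delta_0=(\log\tau)/(2\tau)<1/2$. Then $(1-\delta_0)^{2\tau}\le1/\tau$ and $h\le3\delta_0$, and \eqref{eq.master} gives
\[
1-\frac{3\log\tau}{\tau L}\le1-\frac{2h}L\le\frac{bQT}{e\tau^2}+\frac Q\tau.
\]
This also holds trivially if $h\ge L$. Rearranging completes the proof. $\square$

\section{Proofs of Theorem \ref{thm.monotone} and Corollary \ref{cor.additive}}
\label{app.monotone}

\subsection{Proof of Theorem \ref{thm.monotone}}

We may assume that $\Expects{\mu}{M}<\infty$.

\textbf{Dilution}. If a law $\mu'$ satisfies $\mu'\ge\gamma\mu$, with $0<\gamma<1$, then
\begin{equation}
\label{eq.dilute}
\Expects{\mu'}{M}\le\Expects{\mu}{M}/\gamma.
\end{equation}
To see this, generate each draw from $\mu'$ by tossing a coin with heads probability $\gamma$. Use $\mu$ after a head and $(\mu'-\gamma\mu)/(1-\gamma)$ after a tail. Let $M_0$ be the result of applying the rule to the draws from $\mu$ alone; it is independent of the coins. At the $M_0$th head, the full list contains a list in $\cS$, and so belongs to $\cS$. The expected time of that head is $\Expects{\mu}{M}/\gamma$.

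\textbf{An information inequality}. Suppose also that, under $\mu'$, the weight has mean $p'>p_-$ and variance $\sigma^2$. We claim that
\begin{equation}
\label{eq.info}
\sigma^2/p'^2\le v\,\Expects{\mu}{M}/\gamma.
\end{equation}
This is a form of Wolfowitz's inequality, which we prove directly to avoid regularity conditions. We may assume that $\sigma^2>0$.

For $0<h<1$, let $\xi(x)=1+h\{w(x)-p'\}$. The law $\xi\mu'$ has mean weight $p'+h\sigma^2$, and the likelihood ratio of the stopped sample is $\Lambda=\prod_{j\le M}\xi(X^j)$. Put
\[
\rho=\Expects{\mu'}{\sqrt{\xi(X)}}=1-h^2\sigma^2/8+O(h^3),\qquad\widetilde\mu=\rho^{-1}\sqrt\xi\,\mu'.
\]
Since $\rho\le1$, we have $\widetilde\mu\ge\gamma\sqrt{1-h}\,\mu$, so \eqref{eq.dilute} applies to $\widetilde\mu$. In particular, $M$ is finite under $\widetilde\mu$, and a change of measure gives
\[
\Expects{\mu'}{\sqrt\Lambda}=\Expects{\widetilde\mu}{\rho^M}\ge1-(1-\rho)\Expects{\widetilde\mu}{M}.
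\]
As $\Expects{\mu'}{\Lambda}=1$, it follows that
\[
\Expects{\mu'}{(\sqrt\Lambda-1)^2}\le\left\{\frac{h^2\sigma^2}4+O(h^3)\right\}\frac{\Expects{\mu}{M}}\gamma.
\]
The guarantee holds under both $\mu'$ and $\xi\mu'$, so
\[
\Expects{\mu'}{(\Phat-p')^2(\sqrt\Lambda+1)^2}\le2\,\Expects{\mu'}{(\Phat-p')^2(\Lambda+1)}\le4vp'^2+O(h).
\]
Unbiasedness gives $h\sigma^2=\mathbb{E}_{\mu'}[(\Phat-p')(\Lambda-1)]$. By the Cauchy--Schwarz inequality, $h^2\sigma^4$ is at most the product of the last two bounds. Dividing by $h^2$ and letting $h\downarrow0$ proves \eqref{eq.info}.

\textbf{The worst mixture}. Let $z=(p-2q)_+$, the minimiser in \eqref{eq.eta}. Since $p>p_-$, we can choose $\gamma$ with $p_-/(p+z)<\gamma<1/(1+z)$. Set
\[
\mu'=\gamma\mu+\gamma z\,\delta_{x'}+(1-\gamma-\gamma z)\,\delta_{x''},
\]
and choose the points so that $w(x')\to1$ and $w(x'')\to0$. The first two moments of the weight tend to $\gamma(p+z)>p_-$ and $\gamma(q+z)$. In the limit, \eqref{eq.info} gives
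\[
v\,\Expects{\mu}{M}\ge\frac{q+z}{(p+z)^2}-\gamma=\frac1{\eta(\mu)}-\gamma.
\]
Finally, let $\gamma$ decrease to $p_-/(p+z)$, which is at most $p_-/p$. $\square$

\subsection{Proof of Corollary \ref{cor.additive}}

Let $u=\min(s/\ess',1)$, so that the filter stops when $\sum_ju(X^j)\ge1$. By Wald's identity, $\Expects{\mu}{u(X)}\Expects{\mu}{M}\le1+\sup u$. Theorem \ref{thm.monotone}, with $p_-=0$, then gives
\begin{equation}
\label{eq.additive}
(\ess-2)\Expects{\mu}{u(X)}\le(1+\sup u)\,\eta(\mu)\qquad\text{whenever }p>0.
\end{equation}
Suppose that $w(x)=0$. Letting the mass of $\mu$ at $x$ tend to one, and using $\eta\le4p$, shows that $u(x)=0$. If $w(x)>0$, take $\mu=\delta_x$. Then $M=\lceil1/u(x)\rceil$ and $\eta\le1$, so Theorem \ref{thm.monotone} gives $u(x)\le1/(\ess-3)<1$.

Hence $u=s/\ess'$, and \eqref{eq.additive} becomes $(\ess-3)\Expects{\mu}{u(X)}\le\eta(\mu)$. This also holds when $p=0$. Equivalently,
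\[
\inf_\mu\ \max_{1\le a\le2}\ \Expects{\mu}{s_a(w(X))-(\ess-3)u(X)}\ge0.
\]
The expectation is affine in $\mu$, and is concave and continuous in $a$, which ranges over a compact interval. Under these conditions, the minimax theorem of \citet{Fan1953} allows the infimum and maximum to be exchanged. So one value of $a$ serves for all $\mu$, including all point masses. $\square$

\section{Proofs of Propositions \ref{prop.filter} and \ref{prop.beyond}}
\label{app.props}

\subsection{Proof of Proposition \ref{prop.filter}}

Let $N_t$ be the number of particles retained at time $t$, and let $\cF_t$ record the run up to that time. Let $Z_0$ be the likelihood, and define
\[
Z_t=\Big(\prod_{i<t}\Phat_i\Big)\frac1{N_t}\sum_{j=1}^{N_t}W_t^j\beta_t(X_t^j),
\]
with $Z_t=0$ if the filter has already ended. Then $Z_T$ is the output.

Given $\cF_{t-1}$, the simulations at time $t$ are independent and identically distributed. For $t\ge2$, the Markov property gives
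\[
\Expect{W_t^1\beta_t(X_t^1)|\cF_{t-1}}=\frac{\sum_{j\le N_{t-1}}W_{t-1}^j\beta_{t-1}(X_{t-1}^j)}{\sum_{j\le N_{t-1}}W_{t-1}^j},
\]
and for $t=1$ this expectation is $Z_0$. If the $c_t$ are finite, it is positive, so each step stops almost surely even when $m_+=\infty$. The symmetry in the proof of Theorem \ref{thm.rule} applies to any function of the simulations. Hence $\Expect{Z_t|\cF_{t-1}}=Z_{t-1}$, and the filter is unbiased.

Now let $m_+=\infty$, and put $\zeta^j=\beta_t(X_t^j)/\sup\beta_t$, which lies in $[1/c_t,1]$ whenever $W_t^j>0$. Each $s_a$ is concave with $s_a(0)=0$, so $s_a(\zeta^jW_t^j)\ge s_a(W_t^j)/c_t$. By E1 and E2, the retained values $\zeta^jW_t^j$ therefore have effective sample size at least $(\ess-1)/c_t>1$. Applying the argument for $U$ in Theorem \ref{thm.rule} to these values gives
\[
\Expect{Z_t^2|\cF_{t-1}}\le\left(1-\frac{c_t}{\ess-1}\right)^{-1}Z_{t-1}^2.
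\]
Iterating over $t$ completes the proof. $\square$

\subsection{Proof of Proposition \ref{prop.beyond}}

Write $\sigma^2=q-p^2$. Each of the following stages uses fresh simulations.
\begin{enumerate}
\item Accept each simulation with probability equal to its weight, until three have been accepted. Let $G$ be a sum of independent unit exponential variables, one per simulation. Then $pG\sim\mathsf{Gamma}(3,1)$. Set $H=G/\sqrt{2v}$.
\item Draw a $\mathsf{Poisson}(H)$ number of pairs of weights, and mark each pair $(W,W')$ with probability $(W-W')^2/2$. Given $H$, the number of marks, $C$, is $\mathsf{Poisson}(H\sigma^2)$.
\item Return the mean of $\lceil(C+1)H\rceil$ weights.
\end{enumerate}
The output is unbiased given the first two stages. Since $\sigma^2\Expect{1/(C+1)|H}\le1/H$,
\[
\Vrel\le\Expect{(pH)^{-2}}=2v\,\Expect{(pG)^{-2}}=v.
\]
The expected cost is at most $3/p+3\Expect{H}+\sigma^2\Expect{H^2}+1$. Substituting $\Expect{H}=3/(p\sqrt{2v})$ and $\Expect{H^2}=6/(vp^2)$ gives the stated bound.

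For the lower bound, let $\epsilon=12p\sqrt v/(1-p)\le1$ and $\mu'=(1-\epsilon)\mu+\epsilon\delta_1$. The mean of $\mu'$ is $p(1+12\sqrt v)\le2p$. By Chebyshev's inequality, the event $\{\Phat\le p(1+4\sqrt v)\}$ has probability at least $15/16$ under $\mu$ and at most $1/16$ under $\mu'$. Couple the two runs by independently replacing each draw from $\mu$ by $1$ with probability $\epsilon$. The runs differ with probability at most $\epsilon\,\Expects{\mu}{M}$. Hence $\Expects{\mu}{M}\ge7/(8\epsilon)\ge1/(28p\sqrt v)$. $\square$

\end{document}
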